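# Spurious Zero Inflation in ARMA Models for Count Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero inflation is usually diagnosed by comparing maximized likelihoods. This article shows that the comparison can break down in the zero inflated negative binomial (NB) model of Sathish, Mukhopadhyay and Tiwari, where the logit of the mixing probability contains an ARMA filter of past Pearson residuals. Let the counts follow any NB regression with bounded covariates, with or without logistic zero inflation. We prove that there is a fixed model, with ARMA terms and season-specific linear trends in the logit, whose maximized log-likelihood exceeds the true one by a multiple of the sample size $N$, with probability tending to one. Its order and period depend on the true law but not on $N$. The supremum is over stationary and invertible polynomials, and our constructions use roots approaching the unit circle. For independent and identically distributed (i.i.d.) NB counts, an intercept and ARMA(1,1) terms suffice if the squared correlation between a count and its zero indicator exceeds $1/4$. In these settings, when the fitted NB mean is a regression with a compact parameter set, the fitted mixing probabilities are inconsistent, and every information criterion with penalty $o(N)$ finds zero inflation in data that have none.

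## 1 Introduction

When a disease series contains many zeros, one wants to know whether a separate mechanism, such as non-reporting, produces some of them. The usual approach is to fit a zero inflated model (Lambert, 1992) and compare its maximized likelihood with that of an ordinary count model. This rests on the expectation that a fixed number of unnecessary parameters raises the log-likelihood by a bounded or slowly growing amount, which a critical value or a penalty can absorb.

For time series, Yang et al. (2013) allowed the mixing probability to depend on lagged counts. Sathish et al. (2020) introduced ARMA terms driven by Pearson residuals, following the construction of Davis et al. (2003) for the mean. They required the AR and MA polynomials to have their zeros outside the unit circle, and studied a local likelihood maximizer under ergodicity, boundedness and nonsingularity assumptions. Global consistency theorems for observation driven models, such as those of Douc et al. (2013) and Blasques et al. (2018), restrict the parameters so that the filter forgets its initial value. In nonlinear models this property is distinct from the root conditions (Granger and Andersen, 1978). These theorems therefore leave open what happens to the likelihood over the parameter space of the zero inflated ARMA model.

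Some difficulties are already known. Wilson (2015) showed that Vuong's test is not justified as a test for zero inflation, and Campbell (2021) studied erroneous selection by simulation. In logistic regression with a fixed design the excess log-likelihood is at most logarithmic in $N$ (see Chardon et al., 2026). The work closest to ours is that of McGoff and Nobel (2020), who showed that least squares can be inconsistent over deterministic dynamical models of positive entropy when the noise is large enough.

In this article, we show that ARMA terms in the mixing probability can produce an excess of order $N$. The reason is that, at a unit root, the regression coefficients act as initial values of the recursion. Suitable initial values make the recursion reproduce a smoother of the data, so that its "prediction" of $Y_t$ depends on $Y_t$ itself.

Several ingredients come from elsewhere. Our first order construction is an implicit filter, in the sense of Lange et al. (2025), run backwards in time. The general construction identifies the recursion with the first order condition of a smoothing problem of the type introduced by Whittaker (1923). It exploits the predictability of sequences with a spectral gap (see Dokuchaev, 2012). It also needs a one-sided, random version of the Logvinenko–Sereda sampling inequality, for which we use Bernstein's inequality as in Kovrijkine (2001).

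The contributions are (i) a linear excess at order (1,1) for i.i.d. data under an explicit condition, (ii) a bound valid for every data set, which shows that an AR(1) term fits a sparse series almost completely, and (iii) a linear excess for every NB or zero inflated NB regression with bounded covariates, at a suitable fixed order and with seasonal trends in the logit. Section 2 describes the model. Section 3 gives the results and their consequences for inference, and Section 4 discusses their scope. Result (iii) is proved in Appendix A.

## 2 Statistical Model

Let $H_t$ be the information available before $Y_t$ is observed, including the current covariates $x_t$ and $u_t$. The fitted conditional law of $Y_t$ is

$$f(y;\lambda_t,k,\pi_t)=\pi_t 1(y=0)+(1-\pi_t)\,\mathrm{NB}(y;\lambda_t,k),$$

where the NB law has mean $\lambda_t$ and variance $\lambda_t+\lambda_t^2/k$. The Poisson case $1/k=0$ is allowed. With $\sigma$ the logistic function,

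$$\lambda_t=\exp(x_t^T\beta),\qquad \pi_t=\sigma(M_t),\qquad M_t=u_t^T\delta+V_t .$$

We set $V_t=e_t=0$ for $t\le0$, and for $t>0$,

$$V_t=\sum_{i=1}^p\alpha_i(V_{t-i}+e_{t-i})+\sum_{j=1}^q\gamma_je_{t-j},\qquad e_t=\frac{Y_t-\Lambda_t}{\sqrt{\Psi_t}} .$$

Here $\Lambda_t=\lambda_t(1-\pi_t)$ and $\Psi_t=\Lambda_t(1+\lambda_t\pi_t+\lambda_t/k)$ are the fitted mean and variance. Put $\alpha(z)=1-\sum\alpha_iz^i$ and $\gamma(z)=1+\sum\gamma_jz^j$, and let $B$ be the backshift operator. The recursion is then

$$\alpha(B)(V_t+e_t)=\gamma(B)e_t. \tag{1}$$

As in Sathish et al. (2020), $\delta$ is unrestricted and the zeros of $\alpha$ and $\gamma$ lie outside the unit circle. The partial log-likelihood is $PL(\Theta)=\sum_{t\le N}\log f(Y_t;\lambda_t,k,\pi_t)$, where $\Theta=(\beta,k,\delta,\alpha,\gamma)$. Let $PL_0$ be the corresponding sum for the true conditional laws. We study the excess

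$$G_N=\sup_\Theta PL(\Theta)-PL_0 .$$

Their model also allows ARMA terms in $\log\lambda_t$. These can only increase $G_N$, so Theorems 1–3 apply to that larger model too.

### 2.1 Some properties of the state process

Write $e_t(M)$ for the residual at time $t$ when the logit equals $M$, with $\beta$ and $k$ held fixed. The first lemma removes the initial conditions from (1).

**Lemma 1.** *Let $\alpha$ and $\gamma$ have no zeros in the open unit disc, with $\deg\gamma\le\deg\alpha=p$. Suppose every solution of $\alpha(B)D_t=0$ is a linear combination of the components of $u_t$. Let $V_1,\dots,V_N$ and $e_t=e_t(M_t)$, where $M_t=u_t^T\delta^\circ+V_t$, satisfy (1) for $p<t\le N$. Then*

$$\sup_\Theta PL(\Theta)\ge\sum_{t\le N}\log f(Y_t;\lambda_t,k,\sigma(M_t)).$$

*Proof.* Generate $V'_t$ from the same numbers $e_1,\dots,e_N$ with zero initial conditions. Then $\alpha(B)(V_t-V'_t)=0$ for $p<t\le N$. Hence $V_t-V_t'=u_t^T\delta'$ for some $\delta'$ and all $1\le t\le N$. By induction on $t$, the model with $\delta=\delta^\circ+\delta'$ has logits $M_t$ and residuals $e_t$. The polynomials $\alpha(rz)$ and $\gamma(rz)$ satisfy the root conditions for $0<r<1$, and $PL$ is continuous as $r\uparrow1$. ∎

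Below, $c$ and $C$ are positive constants that may change from line to line. The following bounds are uniform for $\lambda_t$ in a compact subset of $(0,\infty)$ and bounded $1/k$. Since $\Lambda_t\le\Psi_t\le C\Lambda_t$ and $\Lambda_t\le\lambda_t\exp(-M)$,

$$e_t(M)\ge c\exp(M/2)\,1(Y_t>0)-C. \tag{2}$$

For $M\le\bar M$, the residual is a smooth function of $\pi=\sigma(M)$. With $C$ depending on $\bar M$,

$$|e_t|+|\partial e_t/\partial\pi|\le C(1+Y_t),\qquad |e_t'(M)|\le C(1+Y_t)\sigma(M). \tag{3}$$

Finally,

$$\frac{\partial}{\partial M}\log f(Y_t;\lambda_t,k,\pi)=\pi\left\{\frac{1(Y_t=0)}{f(0;\lambda_t,k,\pi)}-1\right\}. \tag{4}$$

This score is Lipschitz in $\pi$, and both it and its derivative in $M$ are bounded in absolute value by $C\sigma(M)$. We also use $\sigma(M+1)\le3\sigma(M)$.

## 3 Asymptotic Theory

We work under the following assumptions.

- **A1.** The vectors $x_t$ and $u_t$ are $H_t$-measurable, are bounded by a constant, and each contain an intercept.
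- **A2.** The parameter $(\beta,1/k)$ ranges over a product of compact sets containing $(\beta^0,1/k^0)$, and $\beta^0$ is interior to the first factor.
- **A3.** Given $H_t$, the count $Y_t$ has law $f(\cdot;\lambda_t^0,k^0,\pi_t^0)$, where $\lambda_t^0=\exp(x_t^T\beta^0)$ and either (a) $\pi_t^0=0$ for all $t$, or (b) $\pi_t^0=\sigma(u_t^T\delta^0)$.

The covariates may include trends, harmonics and bounded functions of past counts. No stationarity is assumed. All conditional moments of $Y_t$ are bounded, and the conditional probabilities of $0$ and $1$ are bounded away from zero.

The proofs of Theorems 1 and 3 use a *reference fit* with $k=k^0$ and the correct conditional mean. In case (a), take a small $\varrho\in(0,1/4]$ and put $\lambda_t=\lambda_t^0/(1-\varrho)$ and $\pi_t^\circ=\varrho$. This changes only the intercept of $\beta$. In case (b), put $\lambda_t=\lambda_t^0$, $\pi_t^\circ=\pi_t^0$ and $\varrho=0$. In both cases,

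$$E\{e_t(M)\mid H_t\}=\lambda_t\{\sigma(M)-\pi_t^\circ\}\big/\sqrt{\Psi_t(M)}. \tag{5}$$

We write

$$\ell_t(M)=\log f(Y_t;\lambda_t,k^0,\sigma(M))-\log f(Y_t;\lambda_t^0,k^0,\pi_t^0).$$

### 3.1 First order models

Define

$$g_t=\frac{E(Y_t\mid H_t)}{\sqrt{\mathrm{Var}(Y_t\mid H_t)}},\qquad o_t=\frac{P(Y_t>0\mid H_t)}{P(Y_t=0\mid H_t)} .$$

The ratio $g_t^2/o_t$ is the squared conditional correlation between $Y_t$ and $1(Y_t=0)$.

**Theorem 1.** *Assume A1, A2 and A3(a), and let the pairs $(x_t,Y_t)$ be i.i.d. If $p,q\ge1$ and $Eo_t<4(Eg_t)^2$, then $P(G_N\ge cN)\to1$ for some $c>0$.*

Without covariates the condition reads $k^0(1-p_0^{1/k^0})\,p_0/(1-p_0)>1/4$, where $p_0=P(Y_t=0)$. It holds whenever $k^0\ge1$ and $p_0>1/4$. It also holds for Poisson counts with mean at most $2.33$.

*Proof.* Write $g=Eg_t$, $g_2=Eg_t^2$ and $\bar o=Eo_t$, so that $g_2\le\bar o$. Fix $\theta$ with $\bar o/(2g)<\theta<2g$, and put $c_1=\theta g-g_2/2>0$. For small $\kappa>0$, use the reference fit with

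$$\varrho=\kappa(g-\theta/2)/(2c_1).$$

Set $M_{N+1}=0$. For $t=N,\dots,1$, let $M_t$ be the smallest solution of

$$M_t+\kappa e_t(M_t)=M_{t+1}. \tag{6}$$

It exists by (2) and (3). Equation (6) is (1) with $\alpha(z)=1-z$ and $\gamma(z)=1-(1-\kappa)z$. Thus Lemma 1 gives $G_N\ge\sum\ell_t(M_t)$. Note that $M_{t+1}$ depends only on the pairs after time $t$.

Let $h(\pi)=\theta(\pi-\varrho)+K\pi^2$, with $K>0$ chosen below, and let $U'(M)=h(\sigma(M))$. The function $U$ is convex and bounded below. Put

$$X_t=\ell_t(M_t)+\{U(M_{t+1})-U(M_t)\}/\kappa .$$

By telescoping, it suffices to show that $\sum X_t\ge cN$ with probability tending to one.

*Choice of $K$.* For nonrandom $M$ and $\pi=\sigma(M)$, define $\Gamma(\pi,\varrho)=E\ell_t(M)+h(\pi)Ee_t(M)$. This function is smooth on $[0,1)\times[0,1/4]$. At the origin, the scores for $\pi$ and $\varrho$ have variances $\bar o$ and $g_2$, and covariance $-g_2$. Together with (5), this gives

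$$\Gamma(\pi,\varrho)=\theta g(\pi-\varrho)^2-\tfrac12(\bar o\pi^2-2g_2\pi\varrho+g_2\varrho^2)+O\{(\pi+\varrho)^3\}. \tag{7}$$

At $\varrho=0$, the term containing $K$ is at least $cK\pi^3(1-\pi)^{-1/2}$. The sum of the other terms is at least $\log(1-\pi)$, and equals $(\theta g-\bar o/2)\pi^2+O(\pi^3)$ near zero. We can therefore fix $K$ and $c_2>0$ such that $\Gamma(\pi,0)\ge c_2\pi^2$ on $[0,1)$.

*Large values of $M_{t+1}$.* Convexity and (6) give $X_t\ge\ell_t(M_t)+h(\sigma(M_t))e_t(M_t)$. Also $\ell_t(M)\ge-C(1+Y_t)-M^+1(Y_t>0)$. Use (3) when $M_t\le0$, and use (2) and $h\ge\theta/4$ when $M_t>0$. This yields

$$X_t\ge c\exp(M_t/2)1(Y_t>0)-C(1+Y_t), \tag{8}$$

with constants independent of $\kappa$. Fix $\bar M$ so large that

$$X_t^*=c\exp\{(\bar M-1)/2\}1(Y_t=1)-C(1+Y_t)$$

has mean at least one. For small $\kappa$, (3) and (6) show that $M_{t+1}>\bar M$ and $Y_t=1$ imply $M_t\ge\bar M-1$. Hence $X_t\ge X_t^*$ whenever $M_{t+1}>\bar M$.

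*Other values.* Condition on $M_{t+1}=M\le\bar M$, and put $\pi=\sigma(M)$. By (2) and (3), $M_t\le M+1$ and

$$M_t-M=-\kappa e_t(M)+O\{\kappa^2\pi(1+Y_t)^2\}.$$

Also $|M_t-M|\le C\kappa(1+Y_t)$ and $|U''|+|U'''|\le C\sigma$. Taylor expansion at $M$ gives

$$EX_t=\Gamma(\pi,\varrho)-\kappa E(e_t\ell_t')-\tfrac\kappa2U''Ee_t^2+O\{\kappa\pi(\pi+\kappa)\}.$$

Up to errors $O\{\pi(\pi+\kappa)\}$, we have $-E(e_t\ell'_t)=g\pi$ by (4), and $U''Ee_t^2=\theta\pi$. By (7) and smoothness, $\partial_\varrho\Gamma=2c_1(\varrho-\pi)+O\{(\pi+\varrho)^2\}$. Integrating in $\varrho$, we obtain

$$EX_t\ge c_2\pi^2+c_1\varrho^2+\pi\{\kappa(g-\theta/2)-2c_1\varrho\}-C\kappa(\pi+\kappa)^2 .$$

The expression in braces is zero. For a sufficiently small fixed $\kappa$, it follows that $EX_t\ge c_1\varrho^2/2$. On this range we also have $|X_t|\le C(1+Y_t)$.

Combining the two ranges, there are $L$ and $c_3>0$ with $E\{\min(X_t,L)\mid M_{t+1}\}\ge c_3$. By (8), these truncated variables have bounded conditional variances. After centring they are martingale differences in reversed time. Chebyshev's inequality gives $\sum X_t\ge c_3N-O_P(\sqrt N)$. ∎

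The next result shows that the excess can be nearly the whole log-likelihood. It makes no assumption about the origin of the data.

**Theorem 2.** *Let $p\ge1$ and $q\ge0$. Suppose $u_t$ contains an intercept and the values $\beta=0$, $k=1$ are allowed. For every count series with $n\ge1$ positive entries and total $T$,*

$$\sup_\Theta PL(\Theta)\ge-2n\log\{1+\log(N/n)\}-CT,$$

*where $C$ is an absolute constant.*

*Proof.* Take $\lambda_t=k=1$, and define $M_t$ by (6) with $\kappa=1$ and $M_{N+1}=0$. Lemma 1 applies with $\alpha(z)=1-z$ and $\gamma(z)=1$. Here $\Lambda_t=1/(1+\exp M_t)$ and $\Psi_t=\Lambda_t(3-\Lambda_t)$. The fitted probability is $1-\Lambda_t/2$ at zero and $\Lambda_t2^{-y-1}$ at $y>0$.

The function $U(M)=\int_M^\infty\{3/(1+\exp s)\}^{1/2}ds$ is positive and convex. Therefore

$$U(M_t)-U(M_{t+1})\le\sqrt{3\Lambda_t}\,e_t\le2Y_t-\Lambda_t1(Y_t=0).$$

Summing over $t$, the zeros contribute at least $-\sum_{Y_t=0}\Lambda_t\ge-2T-U(0)$ to the log-likelihood.

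For the positive counts, put $z_t=\exp(M_t^+/2)$. If $Y_t=0$, then $z_t-z_{t+1}\le z_t|e_t|/2\le1/2$. If $Y_t>0$ and $M_t>0$, then $z_t/(2\sqrt3)\le e_t\le M_{t+1}$. Hence at every positive count,

$$z_t\le1+7\log z_{t+1}\le z_{t+1}/2+C.$$

Since $\sum_t(z_t-z_{t+1})\ge0$, we obtain $\sum_{Y_t>0}z_{t+1}\le CN$. Now $1/\Lambda_t\le2z_t^2$, so Jensen's inequality gives

$$-\sum_{Y_t>0}\log\Lambda_t\le n\log2+2n\log\{1+7\log(CN/n)\}.$$

Adding the contributions and using $n\le T$ proves the claim. ∎

For example, take i.i.d. counts with $\rho=P(Y_t>0)$ and bounded $E(Y_t\mid Y_t>0)$. Then $-PL_0/N$ tends to the entropy, which is at least $\rho\log(1/\rho)$. As $N\to\infty$ and then $\rho\to0$, Theorem 2 shows that $G_N/|PL_0|$ tends to one.

### 3.2 Higher order models

To remove the condition in Theorem 1, we want the recursion to act like $V_t=-\kappa e_t$, with the *current* residual. Equation (1) can be written formally as $e_t+R(B)V_t=0$, where $R=\alpha/(\alpha-\gamma)$. The following lemma makes $R$ close to $1/\kappa$ outside a narrow band of frequencies, and nonnegative inside it.

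**Lemma 2.** *For $\kappa,\epsilon\in(0,1)$ there are an integer $d$ and real polynomials $\alpha,\gamma$ of equal degree, with constant term one and all zeros on the unit circle, such that $\alpha$ divides $(1-z^d)^2$ and the following holds. On the unit circle $z=\exp(i\omega)$, the polynomial $\alpha-\gamma$ has no zeros, $R$ is real, and*

$$0\le R\le(1+\epsilon)/\kappa\ \text{ for all }\omega,\qquad R\ge1/\kappa\ \text{ for }|\omega|\le\pi-\epsilon. \tag{9}$$

*Proof.* Put $w=z/(1+z)^2$. On the circle, $w=1/\{4\cos^2(\omega/2)\}\ge1/4$. For $r>1/4$,

$$1-w/r=q_r(z)/(1+z)^2,\qquad q_r(z)=1+(2-1/r)z+z^2,$$

and $q_r$ has two distinct zeros on the circle. Let $w_\epsilon$ be the value of $w$ at $\omega=\pi-\epsilon$. Choose $\kappa'$ with $\kappa/(1+\epsilon)<\kappa'<\kappa$. Then choose $r_0>w_\epsilon$ with $(1-w_\epsilon/r_0)(1-\kappa')>1-\kappa$.

Let $\mathcal G$ be the closed additive subgroup of $C[1/4,r_0]$ generated by the functions $\log(1-w/r)$, $r>r_0$. We claim that it contains $sw^j$ for all real $s$ and all $j\ge1$. If this holds for all smaller powers, then for every integer $n$ the group contains

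$$n\Big\{\log(1-w/r)+\sum_{1\le i<j}\frac{w^i}{ir^i}\Big\}=-\frac{nw^j}{jr^j}+O(|n|r^{-j-1}).$$

Taking $n=\lfloor-sjr^j\rfloor$ and $r\to\infty$ proves the claim. The interval does not contain zero, so Weierstrass's theorem gives $\mathcal G=C[1/4,r_0]$.

Hence there is a ratio $\chi(w)=\prod_i(1-w/r_i)\big/\prod_j(1-w/r_j')$, with all $r_i,r_j'>r_0$, whose square is as close as we wish to $1-\kappa'$ on $[1/4,r_0]$. By adding factors with very large $r$, we may give the two products the same length. By a small perturbation, we may make all $r_i,r'_j$ distinct and all zeros of the $q_{r'_j}$ roots of unity. Set

$$\gamma=q_{r_0}\prod_iq_{r_i}^2,\qquad\alpha=(1+z)^2\prod_jq_{r_j'}^2 .$$

These polynomials have no common zero, $\alpha$ divides $(1-z^d)^2$ for some $d$, and $\gamma/\alpha=(1-w/r_0)\chi^2$. This ratio is at most $1-\kappa/(1+\epsilon)$ for $w\le r_0$, and is nonpositive for $w\ge r_0$ wherever it is finite. It is at least $1-\kappa$ for $w\le w_\epsilon$. Since $R=1/(1-\gamma/\alpha)$, with $R=0$ at the zeros of $\alpha$, (9) follows. ∎

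**Theorem 3.** *Under A1–A3, in either case (a) or case (b), there are integers $p^*,d$ and a constant $c>0$, not depending on $N$, with the following property. If $p,q\ge p^*$ and $u_t$ is augmented by the seasonal terms*

$$1(t\equiv j\bmod d),\qquad (t/N)\,1(t\equiv j\bmod d),\qquad j=1,\dots,d,$$

*then $P(G_N\ge cN)\to1$.*

The proof is in Appendix A.

### 3.3 Model Inference

The supremum of $PL$ need not be attained, so we consider all approximate maximizers. Here the fitted $\log\lambda_t$ has no ARMA terms.

**Corollary 1.** *Assume A1–A3 and $P(G_N\ge cN)\to1$, as in Theorems 1 and 3. There is $c'>0$ such that the following hold with probability tending to one.*

1. *Any estimator with $PL(\hat\Theta)\ge\sup PL-o_P(N)$ satisfies $N^{-1}\sum_t|\hat\pi_t-\pi_t^0|\ge c'$.*
2. *In case (a), the log-likelihood ratio of the zero inflated model against the correctly specified NB regression exceeds $c'N$. Hence AIC, BIC and every criterion with penalty $o(N)$ prefer the zero inflated model.*

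*Proof.* Let $PL^*(\beta,k)=\sum\log f(Y_t;\exp(x_t^T\beta),k,\pi_t^0)$. At each fixed $(\beta,k)$, the variable $\exp(PL^*-PL_0)$ has mean one. The Lipschitz constant of $PL^*$ in $(\beta,1/k)$ is at most $C\sum(1+Y_t)^2=O_P(N)$. Markov's inequality on a grid of mesh $1/N$ therefore gives $\sup PL^*-PL_0=O_P(\log N)$. This proves part 2.

The function $\log f$ is concave in $\pi$, with bounded derivative at $\pi_t^0$. Hence $PL(\hat\Theta)\le\sup PL^*+C\sum|\hat\pi_t-\pi_t^0|$, which proves part 1. ∎

Evaluation on later data does not have this defect. If $\Theta$ is estimated from an initial segment, its likelihood ratio against the truth on the remaining observations has mean one. The excess on those observations then exceeds $x$ with probability at most $\exp(-x)$. This is the principle behind the split likelihood ratio test of Wasserman et al. (2020).

## 4 Concluding Remarks

The usual root conditions do not prevent a zero inflated ARMA model of fixed dimension from using the observations it is supposed to predict. Every NB regression with bounded covariates is overfitted in this way by some such model. At order (1,1), this happens for i.i.d. NB counts with $k^0\ge1$ and more than a quarter zeros.

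The results have several limits. The roots in our constructions approach the unit circle, and we make no claim when they are kept a fixed distance from it. The order and period in Theorem 3 are not explicit and may be large. We have not shown that its seasonal terms, or the condition in Theorem 1, are necessary. In Theorems 1 and 3 the true process has no residual feedback.

Finally, the results concern global maximization. They do not contradict the local theorem of Sathish et al. (2020). They also do not apply to the dengue and syphilis models selected there, which have no ARMA terms in the logit.

## Appendix A: Proof of Theorem 3

Let $N$ be even, and identify vectors in $\mathbb R^N$ with $N$-periodic sequences. All norms $\|\cdot\|_r$, for vectors and for periodic functions, are averages over one period. Let $\mathcal S_\epsilon$ be the space of real vectors whose Fourier frequencies lie in $(\pi-\epsilon,\pi+\epsilon)$. Each $\mu\in\mathcal S_\epsilon$ has the form $\mu_t=(-1)^ta(t)$, where $a$ is a real $N$-periodic trigonometric polynomial with frequencies in $(-\epsilon,\epsilon)$. Put

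$$b(\mu)^2=N^{-1}\sum_{t\le N}1(Y_t>0)(\mu_t^+)^2 .$$

We first show that $b(\mu)$ controls all of $\mu$, despite the long runs of zeros in the data.

**Lemma 3.** *There is a constant $C$, independent of $\epsilon$, such that for each sufficiently small fixed $\epsilon$, with probability tending to one, all $\mu\in\mathcal S_\epsilon$ satisfy*

$$\|\mu\|_{3/2}\le Cb(\mu),\qquad N^{-1}\sum_{t\le N}|a(t+1)-a(t)|\le C\epsilon\,b(\mu).$$

*Proof.* Let $\rho>0$ be a lower bound for $P(Y_t>0\mid H_t)$. Using independent randomization, retain each $t$ having $Y_t>0$ with probability $\rho/P(Y_t>0\mid H_t)$. The retained set $\mathcal A$ has i.i.d. Bernoulli($\rho$) indicators. Extend it periodically, and put $b_t=\mu_t^+1(t\in\mathcal A)$.

For an integer $s$, let $t_1$ be the first even element of $\mathcal A$ after $s$. Let $t_2$ be the first odd element after $t_1$, and continue with alternating parity. Let $n=n(s)$ be the least $n\ge1$ with $t_n-s\le n/(30\epsilon)$.

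The gaps are dominated by twice independent geometric variables. Thus $P(t_j-s>x)\le C^j\exp(-cx)$ for $x\le N$. With $n_0=\lceil\log N\rceil$ and $N$ large, it follows that

$$P\{n(s)>j\}\le\{C\exp(-c/\epsilon)\}^j,\qquad j\le n_0 .$$

For small $\epsilon$, therefore, $n(s)\le n_0$ for all $s$ with probability tending to one.

Define $w_s=\epsilon^{1-n}(t_n-s)1(n\le n_0)$. Uniformly in small $\epsilon$,

$$Ew_s^{12}\le C+\sum_{n\ge2}(n\epsilon^{-n})^{12}\{C\exp(-c/\epsilon)\}^{n-1}\le C .$$

Each $w_s$ depends on a window of length at most $n_0/\epsilon$. Chebyshev's inequality thus gives $\|w\|_6\le C$ with probability tending to one.

For $x\in[s,s+1)$, Lagrange interpolation gives

$$a(x)=\sum_{i=1}^nL_i(x)a(t_i)+\frac{a^{(n)}(\xi)}{n!}\prod_{i=1}^n(x-t_i),\qquad \xi\in[x,t_n].$$

The coefficient $L_i(x)$ has sign $(-1)^{i-1}$, and $(-1)^{i-1}a(t_i)=\mu_{t_i}\le b_{t_i}$. The nodes are distinct integers and $n^n/n!\le3^{n-1}$, so

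$$\sum_i|L_i(x)|\le\sum_i\frac{\{n/(30\epsilon)\}^{n-1}}{(i-1)!(n-i)!}\le\epsilon^{1-n}.$$

Put $\nu_s^2=\sum_{j\ge1}b_{s+j}^2/j^2$. Then $b_{t_i}\le(t_n-s)\nu_s$ and $\|\nu\|_2\le2b(\mu)$. Consequently,

$$a(x)^+\le w_s\nu_s+\sum_{j\ge1}(10\epsilon)^{-j}\sup_{[x,x+j/\epsilon]}|a^{(j)}| .$$

Bernstein's inequality states that $\|a'\|_r\le\epsilon\|a\|_r$ for $r\ge1$ (Zygmund, 1959, Chapter X). The $j$th supremum, as a function of $x$, therefore has $L^{3/2}$ norm at most

$$\|a^{(j)}\|_{3/2}+(j/\epsilon)\|a^{(j+1)}\|_{3/2}\le(1+j)\epsilon^j\|a\|_{3/2}.$$

Since $\sum_{j\ge1}(1+j)10^{-j}<1/4$, Hölder's inequality gives $\|a^+\|_{3/2}\le Cb(\mu)+\|a\|_{3/2}/4$. Starting with an odd node gives the same bound for $a^-$. Hence $\|a\|_{3/2}\le Cb(\mu)$. Finally, $\|\mu\|_{3/2}\le\|a\|_{3/2}+\|a'\|_{3/2}$, and the average increment is at most $\|a'\|_{3/2}$. ∎

The next lemma shows that vectors in $\mathcal S_\epsilon$ cannot adapt appreciably to the data. Write $Z_t=(1+Y_t)^2$.

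**Lemma 4.** *Let $\varphi_t:\mathbb R\to\mathbb R$ be determined by $(H_t,Y_t)$, and suppose that*

1. *$E\{\varphi_t(x)\mid H_t\}\ge c_0>0$ for all $x$;*
2. *$\varphi_t(x)\ge c\,1(Y_t>0)(x^+)^2-CZ_t(1+|x|)$ for all $x$;*
3. *on each interval $[-K,K]$, both $|\varphi_t|$ and its Lipschitz constant are at most $C_KZ_t$.*

*Then for each sufficiently small fixed $\epsilon$, with probability tending to one, $\sum_t\varphi_t(\mu_t)\ge c_0N/2$ for all $\mu\in\mathcal S_\epsilon$.*

*Proof.* Bounded conditional moments give $\|Z\|_6\le C$ with probability tending to one. By condition 2 and Lemma 3,

$$N^{-1}\sum_t\varphi_t(\mu_t)\ge cb(\mu)^2-C\{1+b(\mu)\}.$$

It therefore suffices to consider $b(\mu)\le b_0$, where $b_0$ does not depend on $\epsilon$.

Divide the sample into blocks of length $J$ and a remainder. Given $K\ge1$ and $0<\zeta\le1/2$, call a block regular if $|a(t)-x|\le2\zeta$ throughout it, for some $x$ in the grid $\zeta\mathbb Z\cap[-K,K]$. On any other block, either the sequence $a(t)$ has total variation above $\zeta$, or $|a(t)|>K$ throughout. By Lemma 3, the fraction $\vartheta$ of indices outside regular blocks satisfies

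$$\vartheta\le C/K+CJ\epsilon/\zeta+J/N .$$

These indices contribute at least $-CN\vartheta^{1/6}$, by condition 2 and Hölder's inequality with exponents $6,3/2,6$.

By conditions 1 and 3, a regular block $I$ contributes at least $Jc_0-\Delta_I-2\zeta C_{K+1}\sum_{t\in I}Z_t$, where

$$\Delta_I=\sum_{x\text{ in the grid}}\Big|\sum_{t\in I}\big[\varphi_t((-1)^tx)-E\{\varphi_t((-1)^tx)\mid H_t\}\big]\Big| .$$

The variable $\Delta_I$ does not depend on $\mu$. Its second moment, given the information at the start of the block, is at most $C_{K,\zeta}^2J$. The weak law for martingale differences gives $N^{-1}\sum_I\Delta_I\le C_{K,\zeta}J^{-1/2}+o_P(1)$. To finish, choose $K$ large, $\zeta$ small, $J$ large and $\epsilon$ small, in that order. ∎

Now use the reference fit, with $\varrho=\kappa^2$ in case (a). Define

$$m_t=\sigma^{-1}(\pi_t^\circ),\qquad Q_t(v)=\int_0^ve_t(m_t+s)\,ds,\qquad v_t^*=-\kappa e_t(m_t).$$

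For $\tau\in(0,1]$, put $F_t(v)=Q_t(v)+\tau\ell_t(m_t+v)$ and

$$\varphi_t(x)=\min_v\Big\{F_t(v)+\frac{(v-x)^2}{2\kappa}\Big\}-Q_t(v_t^*)-\frac{(v_t^*)^2}{2\kappa}. \tag{10}$$

**Lemma 5.** *There are $\tau,\kappa>0$ for which the functions (10) satisfy the conditions of Lemma 4.*

*Proof.* We drop the index $t$ and condition on $H_t$.

*Conditions 2 and 3.* Here constants may depend on $\kappa$. By (2)–(4), both $Q(v)$ and $F(v)$ are at least $c1(Y>0)(v^+)^2-C(1+Y)(1+|v|)$. Use $(x^+)^2\le2(v^+)^2+2(v-x)^2$ and Young's inequality to obtain

$$\min\{Q(v),F(v)\}+\frac{(v-x)^2}{4\kappa}\ge c1(Y>0)(x^+)^2-CZ(1+|x|). \tag{11}$$

In particular, the minimum in (10) is attained. The last two terms of (10) are $O(Z)$, so condition 2 holds.

A minimizer satisfies $v=x-\kappa F'(v)$. Since $F'\ge-C$, we have $v\le x+C\kappa$. The function $\varphi(x)-x^2/(2\kappa)$ is concave. Thus $\varphi$ is locally Lipschitz and, almost everywhere,

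$$\varphi'(x)=(x-v)/\kappa=F'(v). \tag{12}$$

Condition 3 now follows from (3) and (4).

*Condition 1: choice of $\tau$.* From here on, constants do not depend on $\kappa$. Put $\pi=\sigma(m+x)$, and let

$$D=\int_m^{m+x}\{\sigma(s)-\pi^\circ\}\,ds$$

be the Kullback–Leibler divergence of Bernoulli($\pi^\circ$) from Bernoulli($\pi$). By (5), $EQ(x)\ge cD$. We claim that

$$-E\ell(m+x)\le C(D+\varrho^2).$$

In case (b), this is the data processing inequality. In case (a) with $\pi\le1/2$, the left side is smooth in $(\pi,\varrho)$ and vanishes with its gradient at the origin. It is therefore at most $C(\pi^2+\varrho^2)$, and $D\ge2(\pi-\varrho)^2$ gives the claim. For $\pi>1/2$, the left side is at most $C\varrho^2-\log(1-\pi)$, while $D\ge-c\log(1-\pi)$.

Next, $Ee(m)=0$ by (5), and the residual at a zero count is at most $-c$. Hence (4) gives $E\{e(m)\ell'(m)\}\le-c\pi^\circ$ and $E\ell'(m)^2\le C\pi^\circ$. We can therefore fix $\tau$ so small that

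$$EF(x)\ge cD-C\varrho^2,\qquad EF'(0)^2\le Ee(m)^2-c\pi^\circ. \tag{13}$$

*Condition 1: large $x$.* Suppose $F'\ge-C_1$ and $P(Y=1)\ge c_1$, and put $K_1=C_1/c_1$. By (2), we can fix a constant $\bar M\ge m$ such that $F'(v)\ge K_1$ when $Y=1$ and $m+v\ge\bar M-1$.

Let $\kappa\le1/K_1$, $m+x\ge\bar M$ and $Y=1$. A minimizer in (10) satisfies either $m+v\ge\bar M-1$ or $x-v\ge1$. In both cases (12) gives $\varphi'(x)\ge K_1$. For other values of $Y$ we have $\varphi'\ge-C_1$. Hence $E\varphi(x)$ is nondecreasing on $m+x\ge\bar M$, and it remains to treat $m+x\le\bar M$.

*Condition 1: remaining $x$.* For small $\kappa$, a minimizer satisfies $v\le x+1$ and $|v-x|\le C\kappa(1+Y)$. On $(-\infty,x+1]$ we have $|F''|\le C(1+Y)\pi$. Taylor's formula gives

$$\min_v\Big\{F(v)+\frac{(v-x)^2}{2\kappa}\Big\}\ge F(x)-\frac\kappa2F'(x)^2-C\kappa^2\pi(1+Y)^3 .$$

In the same way,

$$Q(v^*)+\frac{(v^*)^2}{2\kappa}\le-\frac\kappa2e(m)^2+C\kappa^2\pi^\circ(1+Y)^3 .$$

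By (3) and (4), $|EF'(x)^2-EF'(0)^2|\le C|\pi-\pi^\circ|$. Combine these bounds with (13) and $\varrho^2\le\kappa^2\pi^\circ$ to get

$$E\varphi(x)\ge cD+c\kappa\pi^\circ-C\kappa|\pi-\pi^\circ|-C\kappa^2\pi^\circ .$$

Since $D\ge(\sqrt\pi-\sqrt{\pi^\circ})^2$, we have $|\pi-\pi^\circ|\le D+2\sqrt{\pi^\circ D}$. For small $\kappa$, Young's inequality then yields $E\varphi(x)\ge(c\kappa-C\kappa^2)\pi^\circ$. Fixing $\kappa$ small enough gives a positive lower bound that is uniform in $x$ and $t$. ∎

*Proof of Theorem 3.* Fix $\tau,\kappa$ and the resulting $c_0$ from Lemma 5. Choose a small $\epsilon$, and take $\alpha,\gamma,d$ from Lemma 2, with $p^*=\deg\alpha$. Let $\mathbf R$ be the real symmetric circulant matrix with eigenvalues $R(\exp(2\pi ij/N))$. Consider the smoothing criterion

$$\mathcal E(V)=\sum_{t\le N}Q_t(V_t)+\tfrac12V^T\mathbf RV,\qquad V\in\mathbb R^N .$$

If $\mu$ is the orthogonal projection of $V$ on $\mathcal S_\epsilon$, then (9) gives

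$$\frac1\kappa\sum_t(V_t-\mu_t)^2\le V^T\mathbf RV\le\frac{1+\epsilon}\kappa\sum_tV_t^2. \tag{14}$$

Work on the event where the conclusions of Lemmas 3 and 4 hold. By (11), (14) and Lemma 3,

$$\mathcal E(V)\ge\frac1{4\kappa}\sum_t(V_t-\mu_t)^2+cN\|\mu\|_{3/2}^2-C\sum_tZ_t(1+|\mu_t|).$$

Thus $\mathcal E$ is coercive and has a minimizer $\hat V$. Its first order condition is $e+\mathbf R\hat V=0$, where $e_t=e_t(m_t+\hat V_t)$. Applying $(\alpha-\gamma)(B)$ cyclically gives

$$\alpha(B)(\hat V_t+e_t)=\gamma(B)e_t .$$

For $p^*<t\le N$, this involves no wrapping around, so it is equation (1).

The sequence $m_t$ is a linear combination of the components of $u_t$. Since $\alpha$ divides $(1-z^d)^2$, so is every solution of $\alpha(B)D_t=0$, once the seasonal terms are included. Lemma 1 therefore gives $G_N\ge\sum_t\ell_t(m_t+\hat V_t)$.

Let $\hat\mu$ be the projection of $\hat V$ on $\mathcal S_\epsilon$. Using $\mathcal E(\hat V)\le\mathcal E(v^*)$, then (14) and (10), we obtain

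$$\begin{aligned}
\tau\sum_t\ell_t(m_t+\hat V_t)&\ge\sum_tF_t(\hat V_t)+\tfrac12\hat V^T\mathbf R\hat V-\mathcal E(v^*)\\
&\ge\sum_t\varphi_t(\hat\mu_t)-\frac{\epsilon\kappa}2\sum_te_t(m_t)^2 .
\end{aligned}$$

The first sum is at least $c_0N/2$ by Lemma 4. With probability tending to one, the subtracted term is at most $C\epsilon N$, with $C$ independent of $\epsilon$. For a sufficiently small fixed $\epsilon$, it follows that $G_N\ge c_0N/(4\tau)$ with probability tending to one.

If $N$ is odd, append one observation drawn from the true conditional law at the covariate values of time $N$, and carry out the construction with $N+1$ observations. Apply Lemma 1 to the first $N$. The omitted term is at most minus the true log-probability of the appended count, which is $O_P(1)$. ∎
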